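# Horizon-Free Macro-Action Policies for POMDPs with Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

Flaspohler, Roy and Fisher [7] form open-loop macro-actions by skipping observations whose value of information (VoI) is low. They leave open how many macro-actions a good policy needs. This paper shows that any policy in an $n$-state POMDP can be replaced, with loss $\varepsilon$, by one that executes $\mathrm{poly}(n,J,1/\varepsilon)$ macro-actions. Here $J$ measures how much the observations move the belief, and is at most $O(n^2)$ times the total Shannon capacity of the sensor. The bound has no other dependence on the horizon, the numbers of actions and observations, or the transition dynamics.

Section A states the theorem and constructs the policy. Section B proves that the construction works. Section C deduces that approximating the optimal value is fixed-parameter tractable in the number of states, the sensor capacity and the accuracy. Finally, Section D gives examples that mark the limits of these results.

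## A Macro-action Construction

### A.1 Setting and Main Result

A POMDP has $n$ states, finite action and observation sets, an initial belief and a horizon $H$. At step $t$ the agent plays $a_t$, the state moves to $S_t\sim T_t(\cdot\mid S_{t-1},a_t)$, and the sensor returns $Z_t\sim O_t(\cdot\mid S_t,a_t)$. The unobserved reward $R_t\in[0,1]$ may depend on $S_{t-1}$, $S_t$ and all actions so far. It is *normalized* if its total is at most 1 on every feasible trajectory. As in [7], $b^{a,*}$ is the belief after playing $a$ from $b$, and $b^{a,z}$ is the belief after also observing $z$.

A *macro-action* is a fixed sequence of actions with a set of *alarm* observations for each step. It runs until the sequence ends or an alarm occurs. A *macro-action policy* then chooses the next one, possibly at random, using the observations recorded so far. Observations are thus deferred, whereas [7] discards them. Section D shows that this change is necessary.

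For nonnegative vectors with the same support, the Hilbert projective distance is
$$d(x,y)=\max_{s,s'}\log\frac{x(s)\,y(s')}{x(s')\,y(s)},$$
with the maximum over that support. If the supports differ, $d=\infty$. Define the *volatility* of a policy $\pi$ by
$$J(\pi)=\mathbb E^\pi\sum_{t=1}^H\ \min_q\ \sum_zP(z\mid b,a)\min\{1,\ d(b^{a,z},q)^2\},\tag{1}$$
where $b$ and $a$ are the belief and action at step $t$, and $q$ ranges over beliefs.

**Theorem A.1** *There is an absolute constant $c_0$ with the following property. For every POMDP, deterministic policy $\pi$ and $\varepsilon\in(0,1)$, some macro-action policy executes at most*
$$\big(2n(1+J(\pi))/\varepsilon\big)^{c_0}$$
*macro-actions on every run and has value at least $V^\pi-\varepsilon$ for every normalized reward. In particular, it reproduces the joint law of the whole action sequence and the final state within $\varepsilon$ in total variation.*

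Let $\mathcal C$ be the sum over $t$ of the largest Shannon capacity among the channels $O_t(\cdot\mid\cdot,a)$. Taking $q=b^{a,*}$ gives, for every policy,
$$J(\pi)\le\mathcal E:=\sum_t\max_a\sum_z\max_sO_t(z\mid s,a)\,\min\{1,\ d(O_t(z\mid\cdot,a),\mathbf 1)^2\}=O(n^2\mathcal C).\tag{2}$$
For the last step, the term for $z$ is at most a constant times $\max_{s,s'}\big(\sqrt{O(z\mid s)}-\sqrt{O(z\mid s')}\big)^2$. For a fixed pair of states, these squares sum to at most four times the mutual information under the uniform input on that pair.

Earlier guarantees depend on the horizon or on the dynamics. The regret bound of [7] adds the VoI threshold at every step. Later methods bound the loss from skipping observations or replanning [12, 14], but do not bound how often feedback is needed. Estimates for piecewise constant policies require bounded coefficients [13], and rate–cost theorems have an additive gap per step [1].

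The difficulty is that arbitrary dynamics can create and erase hidden bits between two replanning times. No macro-action can react to those bits, so we must show that they carry little value. The closest earlier results of this kind concern the coin problem for branching programs [2, 3, 5].

### A.2 Quiet Observations and Alarms

All $O(\cdot)$ constants are absolute. Fix $C\ge1$ and $0<u\le1/100$, and set
$$p_0=\frac{u^2}{n},\quad\rho=\frac{u^4}{n},\quad\Delta=\frac{u^{12}}{n^2},\quad\eta=\Delta^2,\quad\delta=\frac{\eta^2}{64n^2},\quad\kappa=\frac{u\eta^2}{n^2}.\tag{3}$$

At each history of $\pi$ choose a *split*, consisting of:

- a set of states containing the support of $b^{a,*}$, to which all vectors are restricted;
- a nonzero, nonnegative reference vector $\ell$;
- a set $\mathcal Q$ of *quiet* observations, each with $d_z:=d(O(z\mid\cdot),\ell)\le\kappa$.

All other observations are alarms. If $\mathcal Q$ is nonempty, fix $s^\circ$ with $\ell(s^\circ)>0$. Let $Q$ be the law of the observation in state $s^\circ$, given that it is quiet. In any state with $\ell(s)>0$, write this conditional law as $Q(z)(1+h_t(z,s))$. Put $c_t=\mathbb E_Q\,d_z^2\le\kappa^2$. Norms $\|\cdot\|$ and inner products of functions of $z$ are those of $L^2(Q)$.

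We have $1+h_t=e^f/\mathbb E_Qe^f$ for a function with $|f(z,s)|\le d_z$, and $O(\mathcal Q\mid s)/\ell(s)$ is proportional to $\mathbb E_Qe^{f(\cdot,s)}$. Hence
$$\mathbb E_Qh_t=0,\qquad|h_t|\le3\kappa,\qquad\|h_t(\cdot,s)\|^2\le2c_t,\qquad d(O(\mathcal Q\mid\cdot),\ell)\le4\sqrt{c_t}.\tag{4}$$

A *clock* advances by $w_t=c_t$ at a quiet step and by $w_t=\min\{1,d_z^2\}$ at an alarm $z$. Since $1+h_t\ge1/2$,
$$\mathbb E^\pi w_t\le2\,\mathbb E^\pi\min\{1,d_{Z_t}^2\}.\tag{5}$$

The clock divides time as follows.

- The run *stops* after the step at which the total clock reaches $C$.
- A *phase* ends when its own clock reaches $\Delta$.
- Within a phase, a *block* ends when its quiet steps have contributed at least $\delta$, or when the phase ends.

The total clock is at most $2C$. There are at most $2C/\Delta$ phases and $O(C/\delta)$ blocks. Quiet steps contribute at most $2\Delta$ per phase and $2\delta$ per block.

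### A.3 An Ideal Process

We run $\pi$ on a synthetic history that keeps the real alarms and replaces the quiet observations. Each step has three substeps:

1. the hidden transition;
2. the announcement of the alarm observation, or of the word "quiet";
3. at a quiet step, the draw of a synthetic observation.

*Public information* means the announcements and synthetic observations so far. The *label* $\theta$ of a phase is the state after its first transition.

The ideal process, with law $\tilde{\mathbb P}$, is defined recursively in time. It carries a vector $m\in\mathbb R^n$, reset to zero at the start of each phase. At a quiet step define $A_t(z)\in\mathbb R^n$ by
$$A_t(z)_i=\tilde{\mathbb E}\big[h_t(z,S_t)\ \big|\ \theta=i,\ \text{public information after substep 2}\big],\tag{6}$$
with value zero if the condition has probability zero. Regard $A_t$ as the map $m\mapsto\langle A_t(\cdot),m\rangle$ into $L^2(Q)$, with adjoint $A_t^*$. Put
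$$g_t=A_tm,\qquad y_t=h_t(\cdot,S_t)-g_t.$$
The synthetic observation has law $Q(1+g_t)$. At the end of each block,
$$m\leftarrow m+\eta^{-1}\sum_{t\in\text{block}}A_t^*y_t.\tag{7}$$
Sums involving $A_t$, $g_t$ or $y_t$ always run over quiet steps. Equation (7) is the least-mean-squares rule [18]. By (4),
$$\mathbb E_QA_t=0,\qquad|A_t(z)|\le3\kappa\sqrt n,\qquad\mathbb E_Q|A_t|^2\le2nc_t,\qquad\sum_{t\in\text{block}}A_t^*A_t\preceq4n\delta I\preceq\tfrac\eta4I.\tag{8}$$

### A.4 The Macro-action Policy

The agent cannot compute $m$, which depends on hidden states. It can, however, maintain a very noisy Gaussian measurement $r$ of $m$. Algorithm 1 splits synthetic observations off this measurement and later replenishes it with the real ones. The splitting resembles data fission [15], and queues serve a similar purpose in learning with delayed feedback [11].

**Algorithm 1** Deferred Execution of $\pi$

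```
Input: policy π, splits, features A_t
for each phase do
  draw r ~ N(0, ηI)
  for each block of the phase do
    Ω = ηI;  v = 0
    for each step t of the block do
      play the action that π assigns to the synthetic history
      if Z_t is an alarm then
        append Z_t to the synthetic history
      else
        draw z with probability ∝ Q(z) max{0, 1 + <A_t(z), Ω⁻¹r>}
        append z to the synthetic history
        r = r − A_t(z);  Ω = Ω − A_t(z)A_t(z)ᵀ          // release
        v = v + A_t(Z_t)                                // record
        if Ω has an eigenvalue below η/2 then abort
      end if
    end for
    r = r + v                                           // deposit
  end for
end for
After a stop or an abort, play one fixed action until the horizon.
```

Real quiet observations influence nothing until the deposit. The agent can therefore sample the rest of a block in advance, assuming no alarm, and execute it as one macro-action. After an alarm it discards the unexecuted part and samples again with fresh randomness. It replans only at alarms and at $O(C/\delta)$ other times.

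**Proposition A.2** *For any splits and any normalized reward, Algorithm 1 has value at least*
$$V^\pi-\mathbb P^\pi(\text{the clock reaches }C)-O(Cu).$$

## B Analysis

We first compare the ideal process with $\pi$, and then compare Algorithm 1 with the ideal process.

### B.1 Forecast Error

The first lemma is a block version of the energy inequality for least mean squares [9].

**Lemma B.1** *On every path and in every phase,*
$$\eta|m|^2\le4\Delta,\qquad\sum_t\|g_t\|^2\le4\Delta,\qquad\sum_t\|y_t\|^2\le16\Delta.$$
*Moreover, $|g_t(z)|$ and $|y_t(z)|$ are at most $\lambda:=u^3/n$.*

*Proof.* By (7) and (8), a block increases $\eta|m|^2$ by at most
$$\sum_t\big(2\langle g_t,y_t\rangle+\|y_t\|^2\big)=\sum_t\big(\|h_t(\cdot,S_t)\|^2-\|g_t\|^2\big).$$
The terms $\|h_t\|^2$ sum to at most $4\Delta$ in a phase, which gives the three bounds. Finally $|g_t|\le6\kappa\sqrt{n/\Delta}$, and (3) gives $3\kappa+6\kappa\sqrt{n/\Delta}\le\lambda$. □

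By induction over blocks, the ideal process is therefore well defined. It has the same possible trajectories as $\pi$ stopped at the clock limit.

**Lemma B.2** *Let $p$ and $p'$ be the conditional laws of the hidden path before and after a substep of type 2 or 3, given the public information. Summing over these substeps,*
$$\tilde{\mathbb E}\sum\|p'-p\|_1^2=O(C).$$
*The same holds when we also condition on the current label.*

*Proof.* For an announcement $Y$, we have $p'\propto p\cdot O(Y\mid S_t)$. Let $q\propto p\cdot\ell(S_t)$. If this product vanishes, every possible announcement has $w_t=1$, and any $q$ will do. By (4),
$$\|p'-q\|_1\le2\min\{1,d(O(Y\mid\cdot),\ell)\}\le8\sqrt{w_t}.$$
Since $p$ is the mean of $p'$, the substep contributes $O(\tilde{\mathbb E}w_t)$.

For a synthetic observation $z$, we have $p'\propto p\,(1+g_t(z))$, so $\|p'-p\|_1\le4\int|g_t(z)|\,dp$. The substep contributes $O(\tilde{\mathbb E}\|g_t\|^2)$. Now sum and apply Lemma B.1. □

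**Lemma B.3** *Let $\bar y_t$ be the conditional mean of $y_t$ given the label and the public information after substep 2. Then $\tilde{\mathbb E}\sum_t\|\bar y_t\|^2=O(C\Delta)$.*

*Proof.* Let $\tilde m$ be the running version of (7), in which $\eta^{-1}A_t^*y_t$ is added just after substep 2. By (8) and Lemma B.1,
$$|\tilde m-m|\le\eta^{-1}\sqrt{4n\delta}\,\sqrt{16\Delta}=\sqrt{\Delta/n},\qquad|\tilde m|\le3/\sqrt\Delta.$$
Let $x$ be the conditional mean of $\tilde m-e_\theta$ given the label and the public information, where $e_\theta$ is a coordinate vector. Each phase starts with $|x|=1$. We track $\eta|x|^2$.

New public information changes $x$ by a martingale increment of length at most $(3/\sqrt\Delta)\|p'-p\|_1$. By Lemma B.2, these increments add $O(\eta C/\Delta)$ in expectation.

By (6), $\bar y_t=-A_t(x+\zeta)$ for some $|\zeta|\le\sqrt{\Delta/n}$. The update adds $\eta^{-1}A_t^*\bar y_t$ to $x$, so it changes $\eta|x|^2$ by
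$$-2\|\bar y_t\|^2-2\langle A_t\zeta,\bar y_t\rangle+\eta^{-1}|A_t^*\bar y_t|^2\le-\|\bar y_t\|^2+4\Delta c_t.$$
Summing over all phases gives $O(\eta C/\Delta+C\Delta)=O(C\Delta)$. □

### B.2 Value Error

Discard all rewards after the clock limit, and let $V_{\rm stop}$ be the resulting value of $\pi$. Then
$$V_{\rm stop}\ge V^\pi-\mathbb P^\pi(\text{the clock reaches }C).$$
After each substep let $X\in[0,1]$ be the remaining value of $\pi$, computed in the original POMDP from the current history and state. We study $X$ along the ideal process.

At a quiet step, write this value as $\alpha_t(s)$ after substep 2 and as $\alpha_t(s)+\beta_t(z,s)$ after substep 3. Given the entire past, including hidden states, the mean increments of $X$ in the three substeps are minus the expected reward, zero, and $-\langle\beta_t(\cdot,S_t),y_t\rangle$. Call these the *drifts*. Since $X$ ends at zero, the value $\tilde V$ of the ideal process satisfies
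$$V_{\rm stop}-\tilde V=\tilde{\mathbb E}\sum_t\langle\beta_t(\cdot,S_t),y_t\rangle.\tag{9}$$

**Lemma B.4** *The following have expectation $O(C)$ under $\tilde{\mathbb P}$: the sum of the squared increments of $X$, the sum of its absolute drifts, and $\sum_t\|\beta_t(\cdot,S_t)\|^2$.*

*Proof.* Call the expectations $\Theta$, $\Xi$ and $B^2$. Telescoping $X^2$ gives $\Theta\le1+2\Xi$. Lemma B.1 and Cauchy–Schwarz give $\Xi\le1+O(B\sqrt C)$. Since $1+g_t\ge1/2$, we have $B^2\le2\Theta$. These three inequalities imply the claim. □

The next lemma controls fast dynamics. It shows that states of nearly equal value respond almost identically to a quiet observation. Its potential is related to the sum of pairwise distances used for regular branching programs in [4]. Put $\psi(x)=\min\{x^2/\rho,|x|\}$.

**Lemma B.5** *Let $S_t'$ be an independent copy of $S_t$ given the public information after substep 2. Then*
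$$\tilde{\mathbb E}\sum_t\mathbf 1\{|\alpha_t(S_t)-\alpha_t(S'_t)|\le\rho\}\ \mathbb E_Q\,\psi\big(\beta_t(z,S_t)-\beta_t(z,S'_t)\big)=O(C).$$

*Proof.* Let $\varphi$ be the even, continuously differentiable function with $\varphi(0)=0$ and $\varphi''=\rho^{-1}\mathbf 1_{[-2\rho,2\rho]}$. It is convex, $|\varphi'|\le2$, and
$$\varphi(D+x)-\varphi(D)-\varphi'(D)x\ge\psi(x)/2\qquad\text{when }|D|\le\rho.\tag{10}$$
Let $\Phi=\tilde{\mathbb E}\varphi(X-X')\in[0,2]$, where $X'$ is an independent copy of $X$ given the public information. By Jensen's inequality, a transition decreases $\Phi$ by at most $4\tilde{\mathbb E}R_t$.

Now consider a substep that reveals a symbol $Y$. Condition on the earlier public information, and let $p,p'$ be as in Lemma B.2. For two hidden paths, let $D$ be the difference of their values before the substep, and let $\xi,\xi'$ be their increments. Write
$$\varphi(D+\xi-\xi')=\varphi(D)+\varphi'(D)(\xi-\xi')+\mathrm{Rem},\qquad\mathrm{Rem}\ge0.$$
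Integrate against $p'\otimes p'$ and average over $Y$.

Since $p'$ has mean $p$, the first term is at least the old potential minus $2\tilde{\mathbb E}\|p'-p\|_1^2$.

By symmetry, the second term is twice the integral of $\varphi'(D)\xi$. Replacing $p'$ by $p$ for the second path changes it by at most
$$4\tilde{\mathbb E}\big[|\xi|\,\|p'-p\|_1\big]\le2\tilde{\mathbb E}\xi^2+2\tilde{\mathbb E}\|p'-p\|_1^2.$$
After this replacement we can average $\xi$ over $Y$ given the first path. What remains is bounded in absolute value by four times the expected absolute drift.

Summing over substeps and using Lemmas B.2 and B.4, the remainders have total expectation $O(C)$. In substep 3, the symbol has law at least $Q/2$, and $p'\ge p/3$. Equation (10) now gives the claim. □

**Lemma B.6** *$|V_{\rm stop}-\tilde V|=O(Cu)$.*

*Proof.* Let $S''_t$ be an independent copy of $S_t$ given both the label and the public information after substep 2. Put
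$$\chi_t=\beta_t(\cdot,S_t)-\beta_t(\cdot,S''_t).$$
Then (9) equals
$$\tilde{\mathbb E}\sum_t\langle\beta_t(\cdot,S''_t),\bar y_t\rangle+\tilde{\mathbb E}\sum_t\langle\chi_t,y_t\rangle.$$
The first sum is $O(C\sqrt\Delta)$ by Lemmas B.3 and B.4. For the second, call a step *bad* if the label has probability below $p_0$ given the public information, or if $|\alpha_t(S_t)-\alpha_t(S''_t)|>\rho$.

**Bad steps.** For each possible label, stop when its conditional probability first falls below $p_0$. This shows that the true label does so during a given phase with probability at most $np_0$.

Let $E_k$ be the event that, during phase $k$, $X$ moves by more than $\rho/2$ from its value just after the first transition. Split $X$ into its martingale part and its drifts. Kolmogorov's inequality, Markov's inequality and Lemma B.4 give
$$\sum_k\tilde{\mathbb P}(E_k)=O(C/\rho^2).$$
Two paths with the same label and public information start the phase with the same value. Hence, given the true path, the probability that $|\alpha_t(S_t)-\alpha_t(S''_t)|>\rho$ is at most
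$$\mathbf 1_{E_k}+\tilde{\mathbb P}(E_k\mid\text{label, current public information}).$$
By Doob's $L^2$ inequality, the maximum of this expression over the phase has mean at most $3\tilde{\mathbb P}(E_k)^{1/2}$. The pathwise bound of Lemma B.1 now gives
$$\tilde{\mathbb E}\sum_{t\text{ bad}}\|y_t\|^2\le16\Delta\sum_k\big(np_0+3\tilde{\mathbb P}(E_k)^{1/2}\big)=O\big(Cnp_0+C\sqrt\Delta/\rho\big)=O(Cu^2).$$
By Cauchy–Schwarz and Lemma B.4, bad steps contribute $O(Cu)$.

**Other steps.** Let $p$ be the law of $S_t$ given the public information. On labels of probability at least $p_0$, the joint law of $(S_t,S''_t)$ is at most $(p\otimes p)/p_0$. Also,
$$|xy|\le\lambda\psi(x)+\rho y^2/\lambda\qquad\text{whenever }|y|\le\lambda.$$
Lemmas B.1 and B.5 therefore bound the contribution by $O(C\lambda/p_0+C\rho/\lambda)=O(Cu)$. □

### B.3 Simulation Error

**Lemma B.7** *Up to the stop, the joint laws of the hidden path and the synthetic history under Algorithm 1 and under $\tilde{\mathbb P}$ are within $O(Cu)$ in total variation.*

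*Proof.* The matrix $\Omega$ is a function of the public information. Halt both processes at an abort. Attach to the ideal process a vector $r$ whose law, given the hidden path and the public information, is $N(\Omega m,\Omega)$.

Markov kernels contract total variation. It therefore suffices to apply each operation of Algorithm 1 to the ideal law and add the resulting errors. Transitions, announcements and the draw at the start of a phase are exact.

**Release.** Fix $z$ and put $e=|\Omega^{-1/2}A_t(z)|\le1/2$. Let $x$ be the coordinate of $\Omega^{-1/2}r$ along $\Omega^{-1/2}A_t(z)$, before the subtraction. Then $x\sim N(\nu,1)$, where $e\nu=g_t(z)$ and $|\nu|\le\sqrt\eta\,|m|\le1$.

Write $\gamma(x;\nu,\sigma^2)$ for the normal density. Without the positive part and the normalization, the algorithm gives $(z,x)$ the signed density
$$Q(z)\,(1+ex)\,\gamma(x;\nu,1).$$
The ideal law gives
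$$Q(z)\,(1+e\nu)\,\gamma\big(x;\,e+(1-e^2)\nu,\,1-e^2\big),$$
and the other coordinates agree. Divide the Fourier transforms at frequency $k$ by that of $Q(z)\gamma(\cdot\,;\nu,1)$. The results are
$$1+e(\nu+ik)\qquad\text{and}\qquad(1+e\nu)\exp\big(ike-ike^2\nu+e^2k^2/2\big),$$
which agree to second order in $e$. Apart from the factor $Q(z)$, the third derivatives of the densities in $e$ are uniformly bounded in $L^1(dx)$. The densities therefore differ by $O(Q(z)e^3)$ in $L^1$.

The signed kernel has total mass one. Taking its positive part and normalizing costs twice its negative mass, and $(1+ex)_-\le|ex|^3$. By (8), the error of a release is
$$O\big(\eta^{-3/2}\,\mathbb E_Q|A_t|^3\big)=O\big((n/\eta)^{3/2}\kappa c_t\big).\tag{11}$$

**Deposit.** Given the hidden path and the public information, the real quiet observations of the block are independent of each other and of $r$. Their laws are $Q(1+h_t)$, where $h_t=h_t(\cdot,S_t)$.

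Put $G_t=A_t^*A_t$. Following Lindeberg, replace the vectors $A_t(Z_t)$ one at a time by independent $N(A_t^*h_t,G_t)$ vectors. The means agree. The second moments differ by $O(\kappa nc_t)$ in trace norm, and both third absolute moments are $O(n^{3/2}\kappa c_t)$. Each vector is added to a Gaussian of covariance at least $\eta I/2$, whose density has $j$th directional derivatives of $L^1$ norm $O(\eta^{-j/2})$ for $j\le3$. By Taylor's theorem, each replacement has error at most (11).

After these replacements, $r$ has law $N(\eta m'+Dm,\ \eta I+D)$. Here $m'$ is the result of (7), and
$$D=\sum_{t\in\text{block}}\big(G_t-A_t(z_t)A_t(z_t)^\top\big),$$
with $z_t$ the synthetic observations. This law is within $O(\|D\|_F/\eta)$ of the required $N(\eta m',\eta I)$.

Let $D^{\max}$ be the largest Frobenius norm of a partial sum of $D$. By (8), an abort requires $D^{\max}\ge\eta/4$. Each summand has conditional mean of norm $O(\kappa n^{3/2}\Delta^{-1/2}c_t)$ and conditional variance $O(\kappa^2n^2c_t)$. Doob's inequality gives
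$$\eta^{-1}\sum_{\text{blocks}}\tilde{\mathbb E}D^{\max}=O\Big(\frac{C\kappa}{\eta}\Big(\frac{n^{3/2}}{\sqrt\Delta}+\frac n{\sqrt\delta}\Big)\Big)=O(Cu).$$
This bounds both the covariance errors and the probability of an abort. The errors (11) also sum to $O(Cu)$. □

Lemmas B.6 and B.7 prove Proposition A.2.

*Proof of Theorem A.1.* At each history restrict to the support of $b^{a,*}$. Take $\ell=q/b^{a,*}$, where $q$ attains the minimum in (1) and is supported there. Then $d_z=d(b^{a,z},q)$. Declare every $z$ with $d_z\le\kappa$ quiet.

Set $C=4(1+J(\pi))/\varepsilon$. By (5), the clock reaches $C$ with probability at most $\varepsilon/2$. Take $u$ to be a small constant times $\varepsilon/C$. Proposition A.2 gives loss at most $\varepsilon$.

Every alarm adds at least $\kappa^2$ to the clock. The number of macro-actions is therefore
$$O(C/\kappa^2+C/\delta)=O(Cn^{20}u^{-98}).$$
The construction does not use the reward. Taking the reward to be the indicator of an event in the actions and the final state gives the last assertion. □

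## C Planning with Bounded Sensor Capacity

The standard guarantees for belief grids require $H^{\Theta(n)}$ points [16]. Known improvements assume a low-rank model [6] or an observable sensor [8]. Proposition A.2 allows the horizon in the base to be replaced by the sensor capacity and a logarithm.

**Theorem C.1** *Suppose the kernels and normalized rewards $R_t(s,a)$ are given as rational tables for each step. The optimal value can be approximated within $\varepsilon$ in time*
$$\mathrm{poly}(\text{input size})\cdot\big(2n(1+\mathcal C)\log(2H)/\varepsilon\big)^{O(n^3)}.$$

Since $(\log x)^N\le N!\,x$ for $x\ge1$, this is $f(n,\mathcal C,\varepsilon)$ times a polynomial of fixed degree.

We may assume that the reward is terminal. To arrange this, add an absorbing goal state, entered with probability $\varepsilon R_t$, whose sensor copies that of an existing state. The capacity is unchanged. A policy of value $V$ reaches the goal with probability between $\varepsilon V-\varepsilon^2$ and $\varepsilon V$. Below we absorb such polynomial changes of $\varepsilon$.

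### C.1 Thinning the Sensor

**Lemma C.2** *One can compute a sensor $O'$ with a null symbol $\perp$ that changes the optimal value by at most $\varepsilon$ and satisfies*
$$\sum_t f_t\le K_0=\mathrm{poly}(n,1+\mathcal C,1/\varepsilon),\qquad f_t:=\max_{s,a}\big(1-O'_t(\perp\mid s,a)\big).$$

*Proof.* Use all states and $\ell=\mathbf 1$. Declare $z$ quiet when $d_z\le\kappa_0:=\kappa/20$. Keep the likelihoods of the alarms. For quiet $z$ put
$$q_z=\big(\max_s|h(z,s)|/(3\kappa_0)\big)^2\le1.$$
Given that the step is quiet, let $O'$ emit $(z,\pm)$ with probability
$$\tfrac12Q(z)\,q_z\,\big(1\pm h(z,s)/\sqrt{q_z}\big),$$
omitting those $z$ with $q_z=0$. Otherwise it emits $\perp$. By (4), all these symbols have $d\le11\kappa_0<\kappa$. Declare them quiet for $O'$.

The matrix $\langle h(\cdot,s),h(\cdot,s')\rangle$ is the same for the two sensors. In Lemma B.7, the real quiet observations enter only through this matrix and the bound $|h|\le3\kappa$. Proposition A.2 therefore remains valid when $\pi$ is a policy for either sensor and the real observations come from the other. In the record step, one uses (6) with the real sensor's $h$.

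We have $\mathbb E_Qq_z=O(nc_t/\kappa_0^2)$, so the quiet clock of $O'$ advances by $O(nc_t)$. By (2), every policy has expected clock $O(n\mathcal E)$ under either sensor, whatever the value of $\kappa$. Choose $C=O(n(1+\mathcal E)/\varepsilon)$ and $u$ as before. Applying Proposition A.2 in both directions compares the optimal values.

Finally, alarms contribute at most $\mathcal E/\kappa_0^2$ to $\sum_tf_t$, and the symbols $(z,\pm)$ contribute $O(n\mathcal E/\kappa_0^2)$. □

### C.2 Rounding Open-loop Products

The next lemma is a Markov chain form of the coin theorem [5, 17]. We include a proof of the version we need.

**Lemma C.3** *Let $P_t$ and $P_t'$, for $1\le t\le L$, be stochastic $N\times N$ matrices with*
$$|P_t-P_t'|\le\sigma\big(\min\{P_t,P'_t\}+1/(NL)\big)\qquad\text{entrywise}.$$
*Their products differ entrywise by at most $\sigma\Lambda$, where $\Lambda=(2N\log 2L)^{O(N)}$.*

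*Proof.* Interpolate linearly between the two sequences, and fix an entry of the product. At any interpolation point, run the corresponding Markov chain from that entry's row. Let $X_t$ be the conditional probability of ending in its column. The rows of $P_t'-P_t$ sum to zero, so the derivative of the entry has absolute value at most
$$\sigma\Big(1+\mathbb E\sum_t|X_{t+1}-X_t|\Big).$$

To bound the sum, suppose that at most $j$ states are *live* at each positive time, and none at time $L$. Let $\tau$ be the first positive time outside the live set. We claim that, from a fixed initial state and for every integer $l\ge1$,
$$\mathbb E\sum_{t<\tau}|X_{t+1}-X_t|\le(4Nl)^j\big(\mathbb E|X_\tau-X_0|+L^j2^{-l}\big).\tag{12}$$
Taking $j=N$ and $l=1+\lceil N\log_2L\rceil$ then proves the lemma.

For $j=0$ there is a single step. For $j\ge1$, put $\mu_t=\mathbb P(\tau>t)$. At each time mark a most likely state on $\{\tau>t\}$. Its probability $p_t$ is at least $\mu_t/N$. Let $e_t$ be the expected absolute change of $X$ from this state until the next marked state or $\tau$. These excursions use at most $j-1$ live states. By induction, it suffices to show
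$$\sum_tp_te_t\le4Nl\,\mathbb E|X_\tau-X_0|+L2^{-l}.\tag{13}$$

Times with $\mu_t\le2^{-l}$ give the last term. Divide the other times into $l$ intervals on which $\mu_t$ varies by at most a factor of two. Fix one, starting at $t_0$, and run two independent stopped chains.

Whenever both chains are at the marked state, their difference $X-X'$ is zero. By Jensen's inequality, the submartingale $|X-X'|$ then gains at least $e_t$ in expectation during the first chain's excursion. These excursions are disjoint, and they occur only if both chains are live at $t_0$. Over the interval, therefore,
$$\sum_tp_t^2e_t\le2\mu_{t_0}\,\mathbb E|X_\tau-X_0|.$$
Since $p_t\ge\mu_{t_0}/(2N)$, this proves (13). □

### C.3 Backups and Algorithmic Complexity

*Proof of Theorem C.1.* Use the thinned sensor. Let $V_t^k$ be the optimal value after step $t$ when the $k$th subsequent non-null observation ends the run with reward zero. By Markov's inequality, taking $k=K:=\lceil K_0/\varepsilon\rceil$ loses at most $\varepsilon$.

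We compute sets $\Gamma_t^k$ of nonnegative vectors, each dominated by an achievable $\alpha$-vector. We start from $\Gamma_t^0=\{0\}$. Put
$$M_{t,a,z}(s,s')=T_t(s'\mid s,a)\,O'_t(z\mid s',a).$$

Take an $\ell_1$ net of beliefs with radius $\varepsilon/(KK_0)$. For each step $t$, action $a$ and net belief $\hat b$, choose $\alpha^z\in\Gamma^{k-1}_t$ maximizing $\hat b^\top M_{t,a,z}\alpha$. Form a stochastic matrix on the states and two absorbing states, *win* and *lose*. It moves among the states by $M_{t,a,\perp}$, and its win column is
$$\sum_{z\ne\perp}M_{t,a,z}\,\alpha^z.$$
The remaining mass goes to *lose*. One final matrix represents the terminal reward.

Follow an optimal policy along its all-null branch, and use the nearest net belief at each step. This loses at most $f_t\varepsilon/(KK_0)$ at step $t$. Hence the win columns of products of these matrices approximate $V_t^k$ with the error inherited from level $k-1$, plus $\varepsilon/K$.

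For each starting time, compute the products along a balanced binary tree, pruning as in [10]. Put $N=n+2$ and $L=H+1$. Classify a matrix by the integers
$$\big\lfloor\log_{1+\sigma}\big(P(s,s')+1/(NL)\big)\big\rfloor.$$
At each leaf retain one matrix per class. At each internal node, multiply the retained matrices of its children and again retain one per class.

By Lemma C.3, replacing all factors at one tree level by their representatives costs at most $\sigma\Lambda$. Choose $\sigma$ of order $\varepsilon/(K\Lambda\log2H)$. Let $\Gamma_t^k$ consist of the win columns at the root, rounded down to multiples of $\varepsilon/K$. This rounding also keeps bit lengths polynomial.

Each value of $k$ adds error $O(\varepsilon/K)$, so the total error is $O(\varepsilon)$. The number of classes is
$$\big(\log(NL)/\sigma\big)^{O(n^2)}=\big(2n(1+\mathcal C)\log(2H)/\varepsilon\big)^{O(n^3)}.$$
The running time is a fixed polynomial in this number, the size of the belief net, $K$ and the input size. □

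## D Examples and Limits

**Observations cannot be discarded.** Take a fixed fair hidden bit. Each reading is correct with probability $\frac12+\frac1{2\sqrt H}$, and the last action must guess the bit. Here $J=O(1)$, and majority voting succeeds with probability above $0.8$ for large $H$. A policy that senses on only $K$ steps succeeds with probability at most $\frac12+O(\sqrt{K/H})$. It needs $\Omega(H)$ sensing steps, whereas Theorem A.1 gives a bounded number of macro-actions at fixed accuracy.

**Polynomial dependence on $n$ is necessary.** Use the same sensor, but draw a fresh hidden sign at every step. The next action is a sign, and the state accumulates the products of the two. The reward is one if the final sum is positive. Then $n=O(H)$ and $J=O(1)$, and copying the readings earns more than $0.8$ for large $H$.

An action scheduled before a reading is independent of that step's sign. With $K$ macro-actions, the final sum is therefore within $2K$ of a simple random walk. Near-optimality requires $K=\Omega(\sqrt n)$.

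**Mutual information cannot replace volatility.** Take four states: *idle*, $+$, $-$ and an absorbing *fail*. In state $\pm$, the next action must match the sign, or the system fails. Otherwise the next state is $+$ or $-$ with probability $1/(2H)$ each, and *idle* with the remaining probability. The sensor reports the sign when there is one, and a fair random sign otherwise. The reward is one if the system has not failed at the end.

Under any policy, $\sum_tI(S_t;Z_t\mid\text{past})\le\log2$. Copying the readings earns one. The readings are independent fair signs, so about half of them disagree with the scheduled action. A policy with $K$ macro-actions repairs at most $K$ disagreements, and each remaining one multiplies the survival probability by $1-1/H$. For $K\le H/4$, the value is at most $e^{-1/4}+o(1)$. Since $J\le H$, the bound in Theorem A.1 must also grow at least linearly in $J$.

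The exponents in Theorem A.1 are large and far from these lower bounds. The proof gives $O\big(n^{20}(1+J)^{99}\varepsilon^{-197}\big)$ macro-actions. The features (6) are conditional expectations for which no efficient computation is claimed. Accordingly, Theorem A.1 is an existence result, and Theorem C.1 computes the optimal value rather than a policy.
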